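# Damped message passing can outperform global search in compressed sensing with the horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replica-symmetric calculation by Nagano and Hukushima suggests that damped approximate message passing (AMP) with the horseshoe prior can recover signals that exact minimization of the horseshoe penalty misses. Replica symmetry is unstable at the saddle points involved, so the effect could be an artifact. We prove that it occurs. For noiseless Gaussian measurements of a Gaussian-Bernoulli signal, there is an open set of parameters in which the large-system error of heavily damped AMP, started from zero, decays geometrically, while the error of every global minimizer stays bounded away from zero. This set is a thin region attached to a tricritical point with signal density $\rho\approx0.628$ and global shrinkage parameter $\tau=1/4$. Near that point we determine, to leading order, the recovery boundary of damped AMP and the boundary at which feasible vectors of lower penalty appear near the signal.

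## I. Introduction

Nonconvex penalties are used in compressed sensing because they can recover a sparse signal from fewer measurements than the $\ell_1$ norm. Their global minimizer is hard to compute, so it is replaced by the output of an iteration such as approximate message passing (AMP) [3]. One usually expects a loss from this replacement. In Bayes-optimal inference, for example, the hard phase is a region where exhaustive computation succeeds and AMP does not [4].

Nagano and Hukushima [1] studied maximum a posteriori (MAP) estimation with the horseshoe prior [2] as a function of the global shrinkage parameter $\tau$. At signal density $\rho=0.1$ they found numerically that AMP with a heavily damped variance update recovers the signal in part of their Hard-impossible phase, where the replica-symmetric (RS) free energy is minimized away from the signal. They read this as damping outperforming global search.

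We ask whether this ever holds for the *actual* global minimizer. The RS calculation does not decide the question. Where the threshold function is continuous, every saddle point with nonzero error violates the de Almeida–Thouless (AT) stability condition (Sec. II B). Gordon's comparison method [10] makes the RS formula a lower bound on the penalty, which can certify the success of global search but not its failure.

Continuation schemes for AMP have been analyzed for $\ell_p$ penalties [5], for SCAD and MCP [6], and for the log-sum penalty [7]. One-step replica symmetry breaking has been considered in Refs. [8,9], and Ref. [8] stresses that state evolution need not describe the minimizer itself. In these works the recovery boundary of the global minimizer rests on replica calculations. It is also known that $\ell_1$ minimization can outperform global $\ell_p$ minimization [11], but that compares two different objectives. We know of no proof that AMP for a fixed nonconvex penalty recovers a signal which exact minimization of the same penalty misses.

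We give such a proof in the model of Ref. [1], near a tricritical point at $\rho\approx0.628$ and $\tau=1/4$. Sec. II defines the model and states the result. Sec. III follows the damped dynamics from the zero vector to the signal. Sec. IV constructs feasible vectors of smaller penalty than the signal, and Sec. V discusses the mechanism and the scope. Scalar calculations are collected in Appendices A, B, and C.

## II. Problem settings and formulation

### A. Horseshoe penalty and damped AMP

We observe $\mathbf y=\mathbf X\mathbf w_0$, where $\mathbf X\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries and $M/N\to\alpha$. The entries of $\mathbf w_0$ are independent of $\mathbf X$ and are i.i.d. copies of $W\sim(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. The mean squared error (MSE) of $\mathbf w$ is $|\mathbf w-\mathbf w_0|^2/N$. Throughout, $\xi$ is a standard normal variable independent of $W$, with density $\varphi$, and "w.h.p." means with probability tending to one as $N\to\infty$.

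As in Ref. [1], the local shrinkage parameters are optimized. This gives
$$
\inf_{\lambda>0}\Big[\frac{w^2}{2\tau^2\lambda^2}+\ln(1+\lambda^2)\Big]=\frac{\sqrt2}{\tau}J(w),\qquad J(w)=\int_0^{|w|}q(t)\,dt,
$$
where
$$
q(w)=\sqrt{1+\gamma^2w^2}-\gamma w,\qquad \gamma=\frac1{\sqrt8\,\tau}.
$$
Indeed, at the optimum $q=(1+\lambda^2)^{-1/2}$ solves $q^2+2\gamma wq=1$. The function $J$ is 1-Lipschitz. By *global search* we mean exact minimization of $\sum_iJ(w_i)$ over the feasible set $\{\mathbf X\mathbf w=\mathbf y\}$.

The threshold function is $\eta(h;\theta)=\arg\min_w[(w-h)^2/2+\theta J(w)]$. We work in the range
$$
x:=\gamma\theta\le1,
$$
where it is continuous. It vanishes for $|h|\le\theta$ and otherwise solves $|h|=|\eta|+\theta q(|\eta|)$. For $x<1$ its nonzero slopes lie in $(1,1/(1-x)]$.

Starting from $\mathbf w^0=0$ and $\mathbf z^0=\mathbf y$, AMP with damping parameter $r\in[0,1)$ is
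$$
\begin{aligned}
\mathbf h^t&=\mathbf w^t+\mathbf X^\top\mathbf z^t, &\mathbf w^{t+1}&=\eta(\mathbf h^t;\theta_t),\\
\mathbf z^{t+1}&=\mathbf y-\mathbf X\mathbf w^{t+1}+\omega_t\mathbf z^t,\quad &\theta_{t+1}&=\theta_t\,[r+(1-r)\omega_t],
\end{aligned}\tag{1}
$$
with $\omega_t=M^{-1}\sum_i\eta'(h_i^t;\theta_t)$. In the notation of Ref. [1], $r=r_\chi$ and $\theta=\sqrt2\chi/(\alpha\tau)$.

### B. State evolution

We use the state evolution theorem [14,15] in the following form. Let $\psi_t(w,g)$ have linear growth and be uniformly Lipschitz in $g$. Let the pairs $(w_{0,i},v_i^0)$ be i.i.d., with all moments finite, and independent of $\mathbf X$. Set $\mathbf z^0=-\mathbf X\mathbf v^0$ and
$$
\mathbf g^t=\mathbf v^t+\mathbf X^\top\mathbf z^t,\quad \mathbf v^{t+1}=\psi_t(\mathbf w_0,\mathbf g^t),\quad \mathbf z^{t+1}=-\mathbf X\mathbf v^{t+1}+\frac{\mathbb E\,\partial_g\psi_t(W,\mathsf g^t)}{\alpha}\mathbf z^t. \tag{2}
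$$
For any fixed number of steps, the joint empirical law of the coordinates of $\mathbf w_0,\mathbf v^t,\mathbf g^t$ converges in probability, with second moments, to that of variables $W,\mathsf v^t,\mathsf g^t$. Here $\mathsf v^{t+1}=\psi_t(W,\mathsf g^t)$, the process $(\mathsf g^t)$ is centered Gaussian and independent of $(W,\mathsf v^0)$, and
$$
\mathbb E[\mathsf g^t\mathsf g^{t'}]=\alpha^{-1}\mathbb E[\mathsf v^t\mathsf v^{t'}]=\lim_N\mathbf z^t\cdot\mathbf z^{t'}/M .
$$

Taking $\mathbf v^t=\mathbf w^t-\mathbf w_0$ shows that the MSE of $\mathbf w^t$ tends to $\alpha\sigma_t^2$, where $\sigma_0^2=\rho/\alpha$ and
$$
\sigma_{t+1}^2=\frac{R(\sigma_t,\theta_t)}\alpha,\qquad \theta_{t+1}=\theta_t\Big[r+(1-r)\frac{D(\sigma_t,\theta_t)}\alpha\Big], \tag{3}
$$
$$
R=\mathbb E[(\eta(W+\sigma\xi;\theta)-W)^2],\qquad D=\mathbb E\,\eta'(W+\sigma\xi;\theta).
$$
This holds as long as $\gamma\theta_t<1$. The empirical $\theta_t$ and $\omega_t$ in Eq. (1) may be replaced by their limits by induction on $t$. Indeed, $\|\mathbf X\|$ is bounded w.h.p., $\eta$ is Lipschitz in both arguments, and $\eta'$ is bounded and continuous off $|h|=\theta$.

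A fixed point of Eq. (3) with $\sigma,\theta>0$ has $\mathbb E\eta'=\alpha$. Since all nonzero slopes exceed one, it has $\mathbb E\eta'^2>\alpha$. This is the AT instability mentioned in Sec. I; see Refs. [6,8] for other penalties.

### C. Tricritical point and main result

Put $\kappa=\theta/\sigma$ and $f=R/\sigma^2$, so that the error decreases exactly when $f<\alpha$. We regard $f$ and $D$ as functions of $(\sigma,\kappa)$ or of $(x,\kappa)$, as convenient. Define
$$
\nu=\frac{1-\rho}\rho,\qquad m_j(\kappa)=\mathbb E[(|\xi|-\kappa)^j;\,|\xi|>\kappa],\qquad \mu_{jk}=\mathbb E[|\xi|^jq(|\xi|)^k].
$$
Appendix A shows that $f$ is smooth up to $\sigma=0$, jointly with the parameters, and that $f=f_0+\sigma f_1+\sigma^2f_2+O(\sigma^3)$ with
$$
\begin{aligned}
f_0&=\rho\,[1+\kappa^2\mu_{02}+\nu m_2],\\
f_1&=2\rho\kappa\,[\gamma\nu m_2-\mu_{11}-\kappa^2\mu_{13}/3],\\
f_2&=\rho\kappa^2\big[\gamma^2\nu(4m_2-2m_1/\kappa)-\tfrac32(\mu_{02}-\mu_{22})-\tfrac14\kappa^2(\mu_{04}-\mu_{24})\big].
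\end{aligned}\tag{4}
$$
The strictly convex function $f_0$ is minimized at the solution $\kappa_*$ of $\nu m_1=\kappa\mu_{02}$. Its minimum,
$$
\alpha_{\rm ls}=\rho\,[1+\nu m_0(\kappa_*)],
$$
is the linear stability boundary of Ref. [1]. Evaluating at $\kappa_*$, we define
$$
\epsilon=f_1,\qquad A=f_0''/2,\qquad B=f_1',\qquad d=f_2,\qquad Q=B^2/(4A).
$$
We call $(\rho,\tau)$ tricritical when $\epsilon=0$.

Appendix B locates a tricritical point $(\rho_c,1/4)$ with $0.627<\rho_c<0.629$, such that $\epsilon>0$ at $(\rho,1/4)$ for $\rho$ slightly below $\rho_c$. At that point $B<0$ and $0<d<3Q/4$. The following constants, evaluated there, therefore satisfy $u_1<u_2<u_3$:
$$
u_1=\frac1{4(Q-d)}\approx2.00,\qquad u_2=\frac1{4(Q-4d/3)}\approx2.04,\qquad u_3=\frac1{3Q-4d}\approx2.73 .
$$

**Theorem.** *There are constants $x_0\in(0,1)$ and $c_0>0$ with the following property. Fix $u>0$. Let $(\rho,\tau)$ have $\epsilon>0$ and be sufficiently close to $(\rho_c,1/4)$, depending on $u$, and set $\alpha=\alpha_{\rm ls}+u\epsilon^2$.*

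*(a) Heavy damping. If $u>u_1$, $\theta_0=x_0/\gamma$, and $r<1$ is sufficiently close to one, depending on $(\rho,\tau,u)$, then $\theta_t$ decreases and the large-$N$ MSE of Eq. (1) tends to zero geometrically in $t$. If $u<u_1$, no sequence of thresholds $\theta_t\le1/\gamma$ makes $\sigma_t\to0$.*

*(b) Global search. If $u<u_2$, there is $c>0$, independent of $N$, such that w.h.p. every global minimizer has MSE at least $c$. If $u>u_2$, then w.h.p. $\mathbf w_0$ is the unique minimizer among feasible vectors of MSE at most $c_0$.*

*(c) Fixed damping. Fix $r\in[0,1)$, for example $r=0$, and let the required closeness depend on $r$ as well. If $u<u_3$, no orbit of Eq. (3) with $\sigma_0^2=\rho/\alpha$ that stays in $\theta\le1/\gamma$ has $\sigma_t\to0$.*

The proofs are uniform for $u$ in compact subsets of the stated intervals. Thus $u_1<u<u_2$ yields a nonempty open set of $(\rho,\tau,\alpha)$ in which damped AMP succeeds and global search fails.

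## III. Macroscopic dynamics with damping

### A. Expansion around the true signal

We first introduce the static counterpart of $f$:
$$
\bar f(\sigma,\kappa)=\mathbb E\max_z\mathcal L(z),\qquad \mathcal L(z)=2\xi z-z^2-2\kappa\,\frac{J(W+\sigma z)-J(W)}\sigma . \tag{5}
$$
Up to the factor $\sqrt2/\tau$, the quantity $\sigma(\alpha-\bar f)/(2\kappa)$ is the two-variable RS free energy of Ref. [1], measured from the signal. The maximizer is
$$
\phi(W,\xi)=[\eta(W+\sigma\xi;\kappa\sigma)-W]/\sigma,
$$
and it satisfies $\mathbb E\phi^2=f$ and $\mathbb E[\xi\phi]=D$.

Write $\mathcal E[\phi]=\mathbb E[J(W+\sigma\phi)-J(W)]/\sigma$. The envelope theorem, with $\sigma z$ as the optimized variable, gives $\partial_\sigma(\sigma\bar f)=f$ and $\partial_\kappa\bar f=-2\mathcal E[\phi]$. Moreover, $0\le\max\mathcal L\le(|\xi|+\kappa)^2$ and $\bar f=2D-f-2\kappa\mathcal E[\phi]$. Hence
$$
\bar f(\sigma,\kappa)=\int_0^1f(t\sigma,\kappa)\,dt,\qquad 2D=f+\bar f-\kappa\,\partial_\kappa\bar f .
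$$
With $k=\kappa-\kappa_*$ and $\ell=\sigma+|k|$, we obtain
$$
\begin{aligned}
f&=\alpha_{\rm ls}+\epsilon\sigma+Ak^2+B\sigma k+d\sigma^2+O(\ell^3),\\
\bar f&=\alpha_{\rm ls}+\tfrac12\epsilon\sigma+Ak^2+\tfrac12B\sigma k+\tfrac13d\sigma^2+O(\ell^3),\\
\mathcal E[\phi]&=-(Ak+B\sigma/4)+O(\ell^2),\\
D&=\alpha_{\rm ls}-\kappa_*(Ak+B\sigma/4)+O(\ell^2+|\epsilon|\sigma).
\end{aligned}\tag{6}
$$
The remainders are uniform near the tricritical point. Below, $o(1)$ refers to the approach to that point.

Two further lemmas are proved in Appendices A and C.

**Lemma 1.** *Near the tricritical point and for $x\le1$, both $R$ and $D$ are nondecreasing in $\sigma$ at fixed $\theta$. There are also $C,c,\sigma_1>0$ such that, if $\epsilon\ge0$ and $\sigma\le\sigma_1$,*
$$
f\ge\alpha_{\rm ls}-C\sigma^2+c\min(k^2,1). \tag{7}
$$

**Lemma 2.** *At the tricritical point, consider the path in the $(x,\kappa)$ plane made of three pieces:*

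- *(I) $\kappa=\kappa_*(1+x-x^2)/\sqrt{1-x^2}$ for $0\le x\le1/2$;*
- *(II) $\kappa=5\kappa_*/(2\sqrt3)$ for $1/2\le x\le1$;*
- *(III) $x=1$, with $\kappa$ decreasing to $0.8$.*

*On (I), $f\le\alpha_{\rm ls}-0.005\rho x^2$ and $D\le\alpha_{\rm ls}-0.04\rho x$. On (II) and (III), $f<\alpha_{\rm ls}$ and $D<\alpha_{\rm ls}$.*

### B. Heavily damped dynamics: proof of (a)

We first deform the path of Lemma 2 at its two ends.

By Eq. (6), its initial slope $p=\lim k/\sigma$ satisfies $Ap^2+Bp+d<0$ and $Ap+B/4>0$. These inequalities define an interval, which contains $-B/(2A)$ because $d<Q$ and $B<0$. We can therefore bend the path near $x=0$ so that its initial slope becomes $-B/(2A)$, while keeping $f,D<\alpha_{\rm ls}$ for $x>0$.

By continuity, we can also replace (III) by a steep segment ending at $(x_0,0.8)$ with $x_0<1$. At $(1,0.8)$ we have $\sigma^2=0.78125$, whereas $\rho/\alpha_{\rm ls}<0.77$ by Appendix B. We take $x_0$ so close to one that the endpoint still has $\sigma^2>\rho/\alpha_{\rm ls}$.

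The deformed path is the graph of a continuous positive function $\hat\kappa$ on $[0,x_0]$. For nearby $(\rho,\tau)$, add to it the constant that makes $\hat\kappa(0)=\kappa_*$.

Let $u>u_1$. We claim that $f<\alpha$ and $D<\alpha$ on the whole graph. On a small fixed interval $[0,x_1]$, Eq. (6) gives
$$
\begin{aligned}
f-\alpha&=-u\epsilon^2+\epsilon\sigma-(Q-d+o(1))\sigma^2+O(\sigma^3),\\
D-\alpha&=-u\epsilon^2+(\kappa_*B/4+o(1))\sigma+O(\sigma^2).
\end{aligned}
$$
The second expression is negative because $B<0$. For a large constant $C'$, the first is negative when $\sigma\ge C'\epsilon$, since the quadratic term dominates. When $\sigma\le C'\epsilon$, it is at most $(u_1-u+o(1))\epsilon^2<0$. On $[x_1,x_0]$ the claim follows by continuity.

By compactness, there is $\vartheta<1$ with $f,D\le\vartheta^2\alpha$ on the graph. Let $S(\theta)=\theta/\hat\kappa(\gamma\theta)$, so that $\sigma_0\le S(\theta_0)$. If $\sigma_t\le S(\theta_t)$, Lemma 1 gives
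$$
\sigma_{t+1}\le\vartheta S(\theta_t),\qquad r\theta_t\le\theta_{t+1}\le[r+(1-r)\vartheta^2]\,\theta_t .
$$
For $r$ close to one, uniform continuity of $\hat\kappa$ gives $S(\theta')\ge\vartheta S(\theta)$ whenever $r\theta\le\theta'\le\theta\le\theta_0$. Thus $\sigma_{t+1}\le S(\theta_{t+1})$. By induction, $\theta_t$ and $\sigma_t$ tend to zero geometrically. Since $\gamma\theta_t\le x_0<1$, state evolution applies at every step.

Now let $u<u_1$, and put $\sigma_\star=\epsilon/[2(Q-d)]$. If $f(\sigma_\star,\kappa)\le\alpha$, then Eq. (7) forces $k=O(\epsilon)$. Equation (6) then gives $f\ge\alpha_{\rm ls}+(u_1+o(1))\epsilon^2>\alpha$, a contradiction. Hence $R(\sigma_\star,\theta)>\alpha\sigma_\star^2$ for all $\theta\le1/\gamma$. By monotonicity, $\sigma_t\ge\sigma_\star$ for all $t$. ∎

### C. Dynamics at fixed damping: proof of (c)

Put $\sigma_\star=2\epsilon/(3Q-4d)$, and suppose that $t$ is the first time with $\sigma_{t+1}<\sigma_\star$. In this subsection, $f_{(i)}$, $D_{(i)}$, and $k_i$ denote values at time $i$.

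The Bayes risk of the nonzero components gives $R\ge\rho\sigma^2/(1+\sigma^2)$. Thus $\sigma_{i+1}\le2\sigma_\star$ implies $\sigma_i=O(\epsilon)$, and then $f_{(i)}\ge\alpha-C\epsilon^2$ by Eq. (7). Fix an integer $j$. For small $\epsilon$, backward induction shows that $t\ge j$ and
$$
\sigma_i=\sigma_\star[1+O_j(\epsilon^2)],\qquad t-j\le i\le t .
$$
The product of $f_{(i)}/\alpha$ over these indices is $\sigma_{t+1}^2/\sigma_{t-j}^2<1$. Each $f_{(i)}$ is therefore at most $\alpha+C(j+1)\epsilon^2$. Equation (7) gives $|k_i|\le C\sqrt{j+1}\,\epsilon$, with $C$ independent of $j$.

Set $\tilde k_i=k_i+B\sigma_\star/(4A)$. Substituting Eq. (6) into
$$
\kappa_{i+1}=\kappa_i\,[r+(1-r)D_{(i)}/\alpha]\sqrt{\alpha/f_{(i)}}
$$
yields
$$
\tilde k_{i+1}=\big[1-(1-r)\kappa_*^2A/\alpha\big]\tilde k_i+O_j(\epsilon^2).
$$
Since $\kappa_*^2A/\alpha\approx0.19$, the linear part is a contraction. Taking $j$ large and then $\epsilon$ small makes $|\tilde k_t|/\epsilon$ arbitrarily small. By Eq. (6), $(f_{(t)}-\alpha_{\rm ls})/\epsilon^2$ is then arbitrarily close to $u_3>u$. This contradicts $\sigma_{t+1}<\sigma_t$. ∎

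## IV. Global minimum of the penalty

### A. Feasible vectors with a prescribed distribution

The next lemma uses Bolthausen's convergence argument for the TAP iteration [12]. AMP was used by Montanari and Zhou [13] to realize prescribed empirical distributions in a random subspace. We prove the case that we need.

**Lemma 3.** *Let $\tilde\phi(W,\xi)$ have linear growth and be uniformly Lipschitz in $\xi$. Suppose that*
$$
\mathbb E(\partial_\xi\tilde\phi)^2<\mathbb E\tilde\phi^2,\qquad \alpha<\alpha':=\frac{(\mathbb E[\xi\tilde\phi])^2}{\mathbb E\tilde\phi^2}. \tag{8}
$$
*Then for all $\sigma,c>0$, w.h.p. there is a feasible $\mathbf w$ with $N^{-1}\sum_iJ(w_i)\le\mathbb EJ(W+\sigma\tilde\phi)+c$.*

*Proof.* Gaussian integration by parts and the first condition give $\alpha'<1$. Append independent rows to $\mathbf X$ and rescale it, so that its aspect ratio becomes $\alpha'$. This only shrinks the kernel.

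Let $\psi=\alpha'\tilde\phi/\mathbb E[\xi\tilde\phi]$. Then $\mathbb E\,\partial_\xi\psi=\mathbb E\psi^2=\alpha'$ and $\Lambda:=\mathbb E(\partial_\xi\psi)^2/\alpha'<1$. Run Eq. (2) with $\psi_t=\psi$ and $\mathbf v^0=\psi(\mathbf w_0,\mathbf g^{-1})$, where $\mathbf g^{-1}$ is an independent standard Gaussian vector. Every $\mathsf g^t$ has variance one, and the memory coefficient in Eq. (2) equals one. Hence
$$
\mathbf X\mathbf v^{t}=\mathbf z^{t-1}-\mathbf z^{t}.
$$

The correlations $C_t=\mathbb E[\mathsf g^{t-1}\mathsf g^t]$ satisfy $C_0=0$ and $C_{t+1}=H(C_t)$. By the Hermite expansion of $\psi$, the function $H$ is a power series with nonnegative coefficients, with $H(1)=1$ and $H'(1)=\Lambda$. Therefore $1-C_t\le\Lambda^t$, and the limiting mean square of $\mathbf X\mathbf v^t$ is at most $2\Lambda^t$.

Since $\alpha'<1$, the smallest nonzero singular value of $\mathbf X$ is bounded below w.h.p. Projection onto the kernel thus moves $\mathbf v^t$ by $O(\Lambda^{t/2}\sqrt N)$. Multiply this projection by $\sigma\mathbb E[\xi\tilde\phi]/\alpha'$ and add it to $\mathbf w_0$. As $J$ is Lipschitz, a large fixed $t$ proves the lemma. ∎

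### B. Failure of global search: first half of (b)

At an RS saddle point, the maximizer $\phi$ of Eq. (5) violates the first condition in Eq. (8). We repair this by smoothing its kinks over a width $\delta$. The gain in stability is of order $\delta$, while the cost in Eq. (5) is only of order $\delta^3$.

Let $u<u_2$, and take
$$
\sigma=\frac{\epsilon}{Q-4d/3},\qquad \delta=\epsilon^{3/4},\qquad \Big|k+\frac{B\sigma}{4A}\Big|\le\epsilon .
$$
For $W=0$, the function $\phi$ vanishes on $|\xi|\le\kappa$ and has slope $1+O(\epsilon)$ outside. Define $\tilde\phi$ by replacing $\phi(0,\cdot)$ with its chord on each of the two intervals $\big||\xi|-\kappa\big|\le\delta$. Elsewhere put $\tilde\phi=\phi$.

The modified event has probability $O(\delta)$, and both functions are $O(\delta)$ on it. By Eq. (6),
$$
\mathbb E\tilde\phi^2=\alpha_{\rm ls}+O(\delta^2),\qquad \mathcal E[\tilde\phi]=-(Ak+B\sigma/4)+O(\delta^2).
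$$
Since $\delta^2=o(\epsilon)$, the intermediate value theorem gives a $k$ with $\mathcal E[\tilde\phi]=-\epsilon^3$. For this choice, $k=-B\sigma/(4A)+o(\epsilon)$, and hence
$$
\bar f=\alpha_{\rm ls}+(u_2+o(1))\epsilon^2 .
$$

We now check the two conditions in Eq. (8). All nonzero slopes of $\phi$ are $1+O(\epsilon)$, so $\mathbb E(\partial_\xi\phi)^2=D+O(\epsilon)=\alpha_{\rm ls}+O(\epsilon)$. On each modified interval, a slope $1+O(\epsilon)$ over length $\delta$ is replaced by a slope $\frac12+O(\epsilon)$ over length $2\delta$. Thus
$$
\mathbb E(\partial_\xi\tilde\phi)^2=\alpha_{\rm ls}-(1-\rho)\varphi(\kappa)\,\delta+O(\epsilon)<\mathbb E\tilde\phi^2,
$$
because $\epsilon=o(\delta)$.

On the modified event, for both $z=\phi$ and $z=\tilde\phi$,
$$
\mathcal L(z)=2(|\xi|-\kappa)|z|-z^2+O(\epsilon z^2)=O(\delta^2).
$$
It follows that $\mathbb E\mathcal L(\tilde\phi)=\bar f+O(\delta^3)$, where $\delta^3=o(\epsilon^2)$. Consequently
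$$
\alpha'\ge2\mathbb E[\xi\tilde\phi]-\mathbb E\tilde\phi^2=\mathbb E\mathcal L(\tilde\phi)+2\kappa\mathcal E[\tilde\phi]=\alpha_{\rm ls}+(u_2+o(1))\epsilon^2>\alpha .
$$

By Lemma 3 and the law of large numbers, w.h.p. some feasible vector has penalty at most $\sum_iJ(w_{0,i})-N\sigma\epsilon^3/2$. The same bound then holds for every global minimizer. Since $J$ is 1-Lipschitz, each of them has MSE at least $(\sigma\epsilon^3/2)^2$. ∎

### C. Optimality near the signal: second half of (b)

Gordon's escape theorem [10] states that $\ker\mathbf X$ misses a closed subset $\mathcal S$ of the unit sphere w.h.p. if $\mathbb E\sup_{\mathbf a\in\mathcal S}\boldsymbol\xi\cdot\mathbf a\le\sqrt M-c\sqrt N$ for a fixed $c>0$. Here $\boldsymbol\xi$ is a standard Gaussian vector.

Let $u>u_2$ and $\kappa(\sigma)=\kappa_*-B\sigma/(4A)$. Splitting at $\sigma=C'\epsilon$ as in Sec. III B, Eq. (6) gives
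$$
\bar f(\sigma,\kappa(\sigma))\le\alpha''<\alpha\qquad\text{for }0\le\sigma\le\sigma_2,
$$
where $\sigma_2>0$ is independent of $\epsilon$ and $u$.

Suppose that $0<|\mathbf v|^2\le\alpha\sigma_2^2N$ and that $\mathbf w_0+\mathbf v$ has no larger penalty than $\mathbf w_0$. Set $\sigma=|\mathbf v|/\sqrt{\alpha N}$, and insert $z=v_i/\sigma$ in $\mathcal L$ for each coordinate. This gives
$$
2\sqrt{\alpha N}\,\frac{\boldsymbol\xi\cdot\mathbf v}{|\mathbf v|}-\alpha N\le\sum_i\max_z\mathcal L(z)\big|_{W=w_{0,i},\ \xi=\xi_i}.
$$
Each summand extends continuously to $\sigma\in[0,\sigma_2]$ and is bounded by $(|\xi_i|+C)^2$. By the uniform law of large numbers, the right side is at most $N\alpha''+o(N)$ uniformly in $\sigma$, with the error small in $L^1$.

Hence, w.h.p. over $\mathbf w_0$, the directions $\mathbf v/|\mathbf v|$ have Gaussian width at most $\sqrt N[(\alpha+\alpha'')/(2\sqrt\alpha)+o(1)]$. Gordon's theorem, applied to their closure, proves the claim with $c_0=\sigma_2^2/2$. ∎

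## V. Summary and discussion

In the Gaussian-Bernoulli model, heavily damped AMP with the horseshoe penalty can converge from the zero vector to a signal that does not minimize that penalty. Replica symmetry breaking does not remove the effect, because AT stability can be restored at a cost $o(\epsilon^2)$, while the two boundaries differ at order $\epsilon^2$.

Equation (6) shows the mechanism. Slow damping lets the algorithm use a different ratio $\kappa$ at each error level, which lowers $f$ by $Q\sigma^2$. An equal-area rule for this optimized curve would credit global search with the averaged gain $Q\sigma^2/3$, and global search would then win. The static problem instead uses a single $\kappa$ for the whole average, and gains only $Q\sigma^2/4$. This difference reverses the order of the two boundaries exactly when $d>0$.

The region proved here is thin, since $d/Q\approx0.06$ at $\tau=1/4$. We chose that point because the estimates can be checked with a calculator and the whole path stays where $\eta$ is continuous. Numerical evaluation of Eq. (4) gives $d/Q\approx0.45$ at the tricritical point $\tau=1/\sqrt8$, $\rho\approx0.23$, which suggests a larger effect for sparser signals. We have not proved the analog of Lemma 2 there or at $\rho=0.1$. Nor have we excluded distant minimizers when $u>u_2$.

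## References

[1] Y. Nagano and K. Hukushima, Effect of global shrinkage parameter of horseshoe prior in compressed sensing, arXiv:2306.02607.

[2] C. M. Carvalho, N. G. Polson, and J. G. Scott, Biometrika **97**, 465 (2010).

[3] D. L. Donoho, A. Maleki, and A. Montanari, Message passing algorithms for compressed sensing: I. Motivation and construction, arXiv:0911.4219.

[4] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, J. Stat. Mech. (2012) P08009.

[5] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, Does $\ell_p$-minimization outperform $\ell_1$-minimization?, arXiv:1501.03704.

[6] A. Sakata and T. Obuchi, Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control, arXiv:1902.07436.

[7] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.

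[8] X. Gu, A. Sakata, and T. Obuchi, Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing, arXiv:2512.17426.

[9] D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala, and L. Zdeborová, The phase diagram of compressed sensing with $\ell_0$-norm regularization, arXiv:2408.08319.

[10] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. **1317**, 84 (1988).

[11] M. Wang, W. Xu, and A. Tang, IEEE Trans. Inf. Theory **57**, 7255 (2011).

[12] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[13] A. Montanari and K. Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, arXiv:2406.02970.

[14] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[15] R. Berthier, A. Montanari, and P.-M. Nguyen, Inf. Inference **9**, 33 (2020).

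## Appendix A: Scalar formulas and proof of Lemma 1

For a zero component, let $\zeta=|\eta(\sigma\xi;\theta)|/\sigma$. It vanishes for $|\xi|\le\kappa$ and otherwise solves
$$
|\xi|=(1-x)\zeta+\sqrt{\kappa^2+x^2\zeta^2}. \tag{A1}
$$
For a nonzero component, the input $h$ has density $\varphi_s(h)=\varphi(h/s)/s$, where $s^2=1+\sigma^2$. Put
$$
b=h-\eta(h;\theta),\qquad V=\mathbb Eb^2/\theta^2,\qquad U=\mathbb Eb'=\mathbb E[hb]/s^2 .
$$
Stein's formula gives
$$
f/\rho=1-2U+\kappa^2V+\nu\,\mathbb E\zeta^2,\qquad D/\rho=1-U+\nu\,\mathbb E[|\xi|\zeta]. \tag{A2}
$$

For $0<p<1$, we have $|b|>\theta p$ exactly when $\theta p<|h|<\theta p+q^{-1}(p)$. Integration over level sets therefore gives
$$
\begin{aligned}
V&=\int_0^\infty\!dw\int_0^{q(w)}4p\,\varphi_s(w+\theta p)\,dp,\\
U&=-2\theta\int_0^\infty\!dw\int_0^{q(w)}\varphi_s'(w+\theta p)\,dp,\\
\mathbb E\zeta^2&=\int_0^\infty2z\,m_0\big((1-x)z+\sqrt{\kappa^2+x^2z^2}\big)\,dz .
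\end{aligned}\tag{A3}
$$
By Gaussian decay, these are smooth in $(\sigma,\kappa,\gamma)$ up to $\sigma=0$ for $\kappa>0$. Up to $O(\sigma^3)$,
$$
\begin{aligned}
V&=\mu_{02}-\tfrac23\theta\mu_{13}-\tfrac14\theta^2(\mu_{04}-\mu_{24})-\tfrac12\sigma^2(\mu_{02}-\mu_{22}),\\
U&=\theta\mu_{11}+\tfrac12\theta^2(\mu_{02}-\mu_{22}),\\
\mathbb E\zeta^2&=(1+2x+3x^2)m_2-x^2m_3/\kappa .
\end{aligned}
$$
Equation (4) and the formula for $\alpha_{\rm ls}$ follow, using $m_3=2m_1-\kappa m_2$ and $m_2=m_0-\kappa m_1$.

At $x=1$ we have $|\eta|=\sqrt{(h^2-\theta^2)_+}$. A change of variable gives, for $a\ge0$,
$$
\mathbb E\big[|\xi|\sqrt{(\xi^2-a^2)_+}\,\big]=e^{-a^2/2}. \tag{A4}
$$
Since $|\eta|$ decreases with $\theta$, it follows that $U\le1-e^{-1/(2\gamma^2)}<0.4$ whenever $x\le1$ and $\gamma\ge1$.

We now prove the monotonicity. The ratio $\eta(h)/h$ is nondecreasing in $|h|$. Hence, at fixed $\theta$, $D$ increases and $U$ decreases with $\sigma$, and the risk of the zero components increases.

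The risk of the nonzero components is $\sigma^2(1-2U)+\mathbb Eb^2$. The product $s\,\mathbb Eb^2$ increases with $s$, and $b^2\le hb$, so $\partial_{\sigma^2}\mathbb Eb^2\ge-U/2$. This risk therefore has derivative at least $1-5U/2>0$ in $\sigma^2$.

For $|k|$ below a small constant, Eq. (7) follows from Eq. (6). For other bounded $\kappa$, use $\mathbb E\zeta^2\ge m_2$, the limits $U\to0$ and $V\to\mu_{02}$ as $\sigma\to0$, and strict convexity of $f_0$. For large $\kappa$, the term $\kappa^2V$ suffices, because Eq. (A3) bounds $V$ below on $\theta\le1/\gamma$, $\sigma\le1$. ∎

## Appendix B: Constants at the tricritical point

Let $\tau=1/4$, so that $\gamma=\sqrt2$. The moments obey $\mu_{j,k+2}=\mu_{jk}-2\gamma\mu_{j+1,k+1}$. For odd $j$, the moment $\mu_{j1}$ is evaluated by taking $\sqrt{\xi^2+1/2}$ as the integration variable. With
$$
I=\pi^{-1/2}+e^{1/4}\operatorname{erfc}(1/2)=1.179879928\ldots,
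$$
we find, to the digits shown,
$$
\begin{aligned}
\mu_{11}&=\sqrt2\,(I-1)=0.254389, &\mu_{02}&=5-4I=0.280480,\\
\mu_{22}&=13-10I-2\pi^{-1/2}=0.072822,\quad &\mu_{13}&=\mu_{11}-\sqrt8\,\mu_{22}=0.048418,\\
\mu_{04}&=\mu_{02}-\sqrt8\,\mu_{13}=0.143533, &\mu_{24}&=529-412I-76\pi^{-1/2}=0.01106 .
\end{aligned}
$$
Write $\beta=\mu_{02}$, $\beta_1=\sqrt2\,\mu_{13}/3=0.022825$, and $K=\kappa_*^2$. From here on, $m_j$ without an argument means $m_j(\kappa_*)$.

The relation $\nu=\kappa_*\beta/m_1$ makes $\rho$ a decreasing function of $\kappa_*$, and $\epsilon$ has the sign of
$$
\beta\kappa_*m_2/m_1-(1-\beta)/4-\beta_1K/2. \tag{B1}
$$

| $\kappa_*$ | $m_0$ | $m_1$ | $m_2$ | $\nu$ | Eq. (B1) |
|---|---|---|---|---|---|
| 0.652 | 0.51440 | 0.30971 | 0.31247 | 0.5905 | $-2.3\times10^{-4}$ |
| 0.654 | 0.51311 | 0.30869 | 0.31123 | 0.5942 | $+1.8\times10^{-4}$ |

Let $\rho_c$ correspond to the largest zero of Eq. (B1) in this interval. At that point,
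$$
0.4251<K<0.4278,\qquad \nu<0.595,\qquad m_0>0.513,
$$
$$
\nu m_2=\frac{1-\beta}4+\frac{\beta_1K}2,\qquad \nu\kappa_*m_1=K\beta,\qquad 0.3039<\nu m_0<0.3048. \tag{B2}
$$
In particular, $\alpha_{\rm ls}/\rho>1.3039$. Equation (4) gives
$$
A=\rho(\beta+\nu m_0),\qquad B=-4\rho K(\sqrt2\beta+\mu_{13}/3),\qquad d=\rho K(0.00563+0.05818K),
$$
with the last two decimal coefficients rounded. Thus $0.008<d<0.0083$ and $0.131<Q<0.135$. Numerically, $\kappa_*\approx0.6531$, $d\approx0.00816$, and $Q\approx0.1331$.

## Appendix C: Proof of Lemma 2

Here $\theta^2=x^2/2$ and $\sigma^2=x^2/(2\kappa^2)$. On piece (I),
$$
\kappa^2=K\Big[1+2x+\frac{x^4}{1-x^2}\Big].
$$
Hence $\kappa^2<0.892$ on the whole path, and $\kappa^2>0.8856$ on (II).

### 1. General bounds

The equation for $q$ implies $(1-2x)b^2+2xhb=\min(h^2,\theta^2)$. Taking expectations, and bounding the density of $h$ by its value at zero, gives
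$$
U=\frac{x\,[T-(1-2x)V]}{4s^2},\qquad T:=\mathbb E\min(1,h^2/\theta^2)\ge1-\frac{2x}{3\sqrt\pi\,s}. \tag{C1}
$$
Put $F=1-2U+\kappa^2V$. After substitution of Eq. (C1), the coefficient of $V$ in $F$ is $\kappa^2+x(1-2x)/(2s^2)$, which is positive on the path. We may therefore bound $F$ by replacing $V$ with any upper bound $\bar V$.

In the integral for $V$ in Eq. (A3) we have $2\gamma wp\le1-p^2$, so $Y:=\theta pw+\theta^2p^2/2\le x/4$. It follows that
$$
\varphi\Big(\frac{w+\theta p}s\Big)=\varphi(w/s)\,e^{-Y/s^2}\le\varphi(w/s)-s^{-2}(1-x/8)\,Y\varphi(w).
$$
Let $\Delta=1-1/s$. Since $w^2q^2\le1/8$, integration by parts gives
$$
\int_0^\infty2q^2[\varphi(w/s)-\varphi(w)]\,dw\le\frac14\int_0^\infty\frac{\varphi(w/s)-\varphi(w)}{w^2}\,dw=\frac\Delta8 .
$$
The integral of $4pY\varphi(w)$ is $\beta_1x+\mu_{04}x^2/8$. Multiplied by $1-x/8$, this is at least $l:=\beta_1x+0.0128x^2$. We conclude that
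$$
V\le(1-\Delta)(\beta+\Delta/8)-(1-\Delta)^3l\le\beta-l-\Delta(0.155-3l). \tag{C2}
$$

For the zero components, the Cauchy–Schwarz and triangle inequalities applied to Eq. (A1) give, for $0<p\le1$,
$$
\zeta\le\frac{(|\xi|-\kappa\sqrt{1-p^2})_+}{1-x+px},\qquad \zeta^2\le(\xi^2-\kappa^2)_+ . \tag{C3}
$$

### 2. Piece (I)

Take $p=x$ in Eq. (C3). Put $a=x-x^2$ and $\tilde a=a/(1-a)\le x-x^3$. Then $\zeta\le(|\xi|-\kappa_*(1+a))_+/(1-a)$. Since $m_2''=2m_0$ is decreasing,
$$
\nu\mathbb E\zeta^2\le\nu\,\frac{m_2-2\kappa_*m_1a+Km_0a^2}{(1-a)^2}=\nu m_2+c_1\tilde a+c_2\tilde a^2 .
$$
By Eq. (B2), $c_1=2(\nu m_2-K\beta)>0.129$ and $c_2=\nu m_2-2K\beta+K\nu m_0<0.076$. Using $\tilde a^2\le x^2-7x^4/4$, we get
$$
\nu\mathbb E\zeta^2\le\nu m_2+c_1x+x^2[0.076-0.129x-0.133x^2]. \tag{C4}
$$

Next, $0.56x^2\le\sigma^2\le x^2/[0.85(1+2x)]$, so $\Delta\ge x^2/4$. Equation (C2) allows $\bar V=\beta-\beta_1x-0.04x^2$, and
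$$
\kappa^2\bar V\le K\beta+K(2\beta-\beta_1)x+x^2[-0.036-0.034x+0.16x^2]. \tag{C5}
$$
Moreover,
$$
T-(1-2x)\bar V\ge P:=1-\beta+0.207x-0.006x^2-0.08x^3,
$$
where $0.719<P<0.82$. Using $s^{-2}\ge1-\sigma^2$, we obtain
$$
-\frac{xP}{2s^2}\le-\frac{1-\beta}2x+x^2\Big[-0.1035+0.003x+0.04x^2+\frac{0.483x}{1+2x}\Big]. \tag{C6}
$$

Add Eqs. (C4)–(C6). The linear terms cancel exactly by Eq. (B2), leaving
$$
\frac{f-\alpha_{\rm ls}}{\rho x^2}\le-0.0635-0.16x+0.067x^2+\frac{0.483x}{1+2x}.
$$
Here $0.067x^2\le0.034x$, and
$$
\frac{0.483x}{1+2x}-0.126x\le\tfrac12\big(\sqrt{0.483}-\sqrt{0.126}\big)^2<0.058 .
$$
This proves $f\le\alpha_{\rm ls}-0.005\rho x^2$.

For $D$, we use log-concavity of $m_0(\cdot)$, the bound $2\kappa_*\varphi(\kappa_*)/m_0>0.81$, and convexity in $a\in[0,1/4]$:
$$
\mathbb E[|\xi|\zeta]\le\frac{m_0(\kappa_*(1+a))}{1-a}\le m_0\,\frac{e^{-0.81a}}{1-a}\le m_0(1+0.36a).
$$
Also $U\ge xP/(4s^2)\ge0.15x$. Thus $(D-\alpha_{\rm ls})/\rho\le0.11x-0.15x=-0.04x$.

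### 3. Piece (II)

On (II) and (III) we have $\Delta\ge0.063$ and $l\ge0.0356x-0.0032$. Equations (C1) and (C2) allow $\bar V=0.274-0.029x$ and give $T\ge1-0.353x$. On (II), therefore,
$$
F\le1+0.892(0.274-0.029x)-\frac{x(0.755+0.137x)}{2(1+0.565x^2)},
$$
and the right side decreases in $x$.

For $1/2\le x\le3/4$, concavity gives $x/(1+0.565x^2)\ge0.438+0.52(x-\frac12)$. Hence $F\le1.052-0.269(x-\frac12)$. Taking $p=0.6$ in Eq. (C3) and using $m_2(0.75)<0.2566$, we find
$$
f/\rho\le1.052-0.269\,(x-\tfrac12)+\frac{0.153}{(1-0.4x)^2}.
$$
This convex function is below $1.298$ at both endpoints.

For $3/4\le x\le1$, we have $F\le0.985$ and $\mathbb E\zeta^2\le\mathbb E(\xi^2-0.94^2)_+<0.523$. Again $f/\rho<1.298<\alpha_{\rm ls}/\rho$.

For $D$, Eq. (C1) gives $U\ge x(1-0.353x)/[4(1+0.565x^2)]$. This function is log-concave and exceeds $0.09$ at $x=1/2$ and at $x=1$. By Eqs. (C3) and (A4),
$$
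\nu(\mathbb E[|\xi|\zeta]-m_0)\le0.595\,(0.643-0.513)<0.09 .
$$
Hence $D<\alpha_{\rm ls}$.

### 4. Piece (III)

Here $s^2\ge1.56$, so $T\ge0.698$, and $\bar V=0.245$. Thus
$$
F\le1+0.245\kappa^2-\frac{0.47\kappa^2}{\kappa^2+1/2}.
$$
This is convex in $\kappa^2\in[0.64,0.892]$ and is below $0.918$ at both endpoints. Since $\mathbb E\zeta^2\le\mathbb E(\xi^2-0.64)_+<0.617$, we obtain $f/\rho<1.286<\alpha_{\rm ls}/\rho$.

By Lemma 1, it suffices to check $D$ at $\kappa=0.8$. There Eq. (A4) gives
$$
U=1-e^{-8/57}>0.130,\qquad \nu(\mathbb E[|\xi|\zeta]-m_0)=\nu(e^{-0.32}-m_0)<0.127 .
$$
Therefore $D<\alpha_{\rm ls}$ on (III). ∎
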